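\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sep}{\mathord{\$}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gain}{\operatorname{gain}}

\title{It is undecidable whether a deterministic pushdown transducer\\
  compresses some normal sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The best ratio of a pushdown transducer is the infimum of its compression
  ratios on normal sequences. For transducers without
  $\varepsilon$-transitions, we prove that a real number greater than~$1/2$
  is the best ratio of a deterministic one-to-one pushdown transducer if and
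  only if it is lower semicomputable. We also prove that deciding whether
  such a transducer compresses some normal sequence is
  $\Sigma^0_2$-complete. Both results hold over the binary alphabet.
\end{abstract}

\section{Introduction}

Borel's normality~\cite{Borel} requires of a sequence that the words of any
given length occur in it equally often in the limit. This is exactly the
randomness that a finite automaton can perceive: the normal sequences are
those that no one-to-one finite transducer
compresses~\cite{SS,DLLM,BH}. Moreover, the behavior of a complete
deterministic finite transducer on normal inputs is easy to describe. The
run enters a recurrent component, where it takes each transition with a
rational frequency given by a Markov chain~\cite{SS}. The possible
compression ratios can therefore be computed, and Carton and
Orduna~\cite{CO} showed that preservation of normality is decidable in cubic
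time.

A counter does not help to compress normal sequences~\cite{BCH}, but a stack
does, because it lets the machine compare the input with the reverse of an
earlier part. Mirror images were used to separate pushdown from finite-state
dimension~\cite{DN} and to compare pushdown compression with the Lempel--Ziv
algorithm~\cite{MMP}. A separation for prediction was recently given
in~\cite{CFBM}. Becher, Carton and Heiber~\cite{BCH} compressed a normal
sequence with a non-deterministic pushdown transducer, and Carton and
Perifel~\cite{CP} did so with a deterministic one.

The transducer of Carton and Perifel cancels adjacent equal symbols over an
alphabet of size~$k$. They prove that it compresses a specific normal
sequence when $k\geq 7$, and report experiments indicating that $k\geq5$
suffices. This suggests fixing the machine and letting the normal sequence
vary. Can one tell whether a given pushdown transducer compresses some
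normal sequence? Which numbers occur as its \emph{best ratio}, the infimum
of its compression ratios on normal sequences? We have not found these
questions in the literature. The following theorems answer them, and
Table~\ref{tbl} compares the answers with the finite-state case. Like the
compressor of~\cite{CP}, all our transducers read one input symbol at each
transition.

\begin{table}[ht]
  \centering
  \begin{tabular}{|l|c|c|}\hline
    Memory & Best ratio & Compresses a normal sequence? \\ \hline
    Finite & rational, at least $1$ & never \\ \hline
    One stack & lower semicomputable; & $\Sigma^0_2$-complete \\
              & all such values $>1/2$ occur & \\ \hline
  \end{tabular}
  \caption{Complete deterministic one-to-one transducers over $\{0,1\}$.}
  \label{tbl}
\end{table}

A real number is \emph{lower semicomputable} if it is the supremum of a
computable sequence of rationals. Such a number need not be computable.

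\begin{thm}\label{thm:ratio}
  A real number greater than $1/2$ is the best ratio of a deterministic
  one-to-one pushdown transducer if and only if it is lower semicomputable.
  The transducer can be chosen complete, with binary input and output.
\end{thm}

\begin{thm}\label{thm:decide}
  Deciding whether a given deterministic one-to-one pushdown transducer
  compresses some normal sequence is $\Sigma^0_2$-complete. Furthermore, for
  each $\eta>0$, no algorithm distinguishes those of best ratio~$1$ from
  those of best ratio less than $1/2+\eta$. Both statements hold for
  complete transducers with binary input and output.
\end{thm}

Being one-to-one is a promise in Theorem~\ref{thm:decide}. Our reductions
produce only one-to-one transducers, so the difficulty does not come from
testing this property.

The theorems have the following explanation. Normality fixes the statistics
of what is pushed, and those of what is read while popping, but it leaves
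their correlation free. Finding the best normal sequence then amounts to
optimizing over stationary couplings of two uniform sequences. These are the
joinings of Furstenberg~\cite{Fur}, and their optimization is studied
in~\cite{GNS,OMN,GM}. We show that the optimum can be uncomputable when the
two sequences must obey a finite-state constraint, and that a deterministic
transducer can enforce such a constraint.

Theorem~\ref{thm:ratio} is in the spirit of the description by Hochman and
Meyerovitch~\cite{HM} of the entropies of multidimensional shifts of finite
type, although our objects are one-dimensional. It matters that normality
imposes infinitely many frequency conditions: the existence of a pushdown
run meeting finitely many mean-payoff conditions is decidable~\cite{CV}. The
proof borrows two ideas, the reversibility argument behind Burke's theorem
on queues~\cite{Burke} and the statistic on non-crossing matchings studied
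by Gadgil and Krishnapur~\cite{GK}. The constructions are made explicit in
Propositions~\ref{pro:checker} and~\ref{pro:transducer}, and the converse
bounds are in Proposition~\ref{pro:upper}.

\section{Precise statement}

Alphabets are finite and have at least two symbols. We write $|w|$ for the
length of a word~$w$ and $|w|_t$ for the number of occurrences of~$t$
in~$w$, overlaps included. The \emph{discrepancy} of order $\ell\geq1$ of
$w\in A^*$ is
\[
  \Delta_\ell(w)=\max_{1\leq|t|\leq\ell}
  \bigl|\,|w|_t-|w|(\#A)^{-|t|}\bigr| .
\]
It is non-decreasing in~$\ell$ and at most~$|w|$. It satisfies
$\Delta_\ell(uv)\leq\Delta_\ell(u)+\Delta_\ell(v)+\ell$, and it varies by at
most~$2\ell$ when one symbol is changed or deleted. A family of words $(w_j)$
is \emph{asymptotically normal} if $|w_j|\to\infty$ and
$\Delta_\ell(w_j)=o(|w_j|)$ for each~$\ell$. A sequence is \emph{normal} if
the family of its prefixes is asymptotically normal. For each $n\geq1$, a
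sequence is normal over~$A$ if and only if cutting it into consecutive
blocks of length~$n$ gives a normal sequence over~$A^n$; see~\cite{BC}.

We use the pushdown transducers of~\cite{CP}. Such a machine has an input
alphabet~$A$, an output alphabet~$B$, an initial state, an initial stack
symbol and finitely many transitions. A transition is enabled by the current
state, the top stack symbol and the next input symbol. It consumes this
input symbol, changes the state, replaces the top symbol by a possibly empty
word and writes a word of~$B^*$. The transducer is \emph{deterministic} if
at most one transition is ever enabled. It is \emph{complete} if every
sequence is the input of an infinite run, and \emph{one-to-one} if infinite
runs with distinct inputs have distinct outputs. Infinite runs start from
the initial configuration. If the transitions of such a run write
$v_1,v_2,\ldots$, its \emph{compression ratio} is
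\[
  \liminf_{n\to\infty}\frac{|v_1\cdots v_n|\log\#B}{n\log\#A}.
\]
The \emph{best ratio} $\rho^*(\T)$ is the infimum of this quantity over the
infinite runs of~$\T$ with normal input, and is $+\infty$ if there is none.
A one-to-one transducer \emph{compresses some normal sequence} when
$\rho^*(\T)<1$.

\paragraph{Checkers.}
Let $C=\{0,1\}^b$ for some $b\geq1$. A \emph{checker}~$\A$ is a
deterministic, possibly incomplete, finite automaton over $C\times C$ in
which each transition has a \emph{gain} in $\{0,1\}$. We require that the
initial state~$q_0$ carry a loop and that every state be accessible. There
are no final states. A path has a first and a second label, both over~$C$. A
\emph{joining} of~$\A$ is a shift-invariant probability measure on its
bi-infinite paths under which each of the two labels, taken alone, is a
sequence of independent uniform symbols. If $\A$ has a joining, its
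\emph{value} $\gamma(\A)$ is the maximum over all joinings of the expected
gain of the transition at position~$0$. The maximum exists by compactness.

\begin{prop}\label{pro:checker}
  From an algorithm enumerating rationals $\gamma_0,\gamma_1,\ldots$ in
  $[0,1]$, one can compute a checker that has a joining and whose value is
  $\inf_i\gamma_i$.
\end{prop}

\paragraph{The transducer.}
Let $\A$ be a checker with state set~$Q$. Fix integers $c\geq8$ and
$L\geq\max(4,\#Q)$, and rationals $0\leq h\leq c-1$ and $P\geq0$. Put
$d=b+c+1$. The transducer $\T=\T(\A,c,L,h,P)$ has binary input and output.
It uses its finite control to group the input into \emph{letters} of $d$
bits. A letter consists of a \emph{color} in $\{0,1\}^c$, a \emph{datum}
in~$C$ and a \emph{sign} in $\{-1,1\}$. The stack holds letters above a
bottom marker, and we call it empty when it holds no letter.

The run is divided into \emph{rounds}. In each round, $\T$ first reads $L$
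letters and pushes them. It then starts $\A$ in state~$q_0$ and pops one
letter for each letter it reads. A pop \emph{succeeds} if the two letters
have the same color and $\A$ has a transition from its current state labeled
by the pair (datum popped, datum read). In that case $\A$ takes this
transition, and the \emph{score} of the pop is the gain of the transition
multiplied by the two signs. Otherwise the pop \emph{fails} and has
score~$0$; the top letter is removed all the same. The round ends when a pop
fails or the stack becomes empty.

The output is as follows.
\begin{itemize}
\item For a push, $\T$ writes the letter read.
\item For a pop of score~$g$, it writes one bit telling whether the colors
  agree, then the datum and the sign of the letter read, then $h(1-g)$
  padding zeros.
\item Between two rounds, it writes the color of the last letter read, then
  $P$ padding zeros.
\end{itemize}
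A rational number of zeros is handled by adding it to a balance kept in the
state, writing as many zeros as the integer part of the balance, and
retaining the fractional part. Only finitely many balances occur. Thus $\T$
is a complete deterministic pushdown transducer.

Suppose that pops are performed on independent uniform pairs of letters,
starting from~$q_0$. Let $X$ be their number up to and including the first
failure, and let $\mu=\E X$. Each pop succeeds with conditional probability
at most~$2^{-c}$, so $X$ has an exponential tail and $1\leq\mu\leq2$. As the
mean absorption time of a finite Markov chain with rational transition
probabilities, $\mu$ is a rational that can be computed from $\A$ and~$c$.

\begin{prop}\label{pro:transducer}
  The transducer $\T=\T(\A,c,L,h,P)$ is one-to-one. If $\A$ has a joining,
  then
  \[
    \rho^*(\T)=\frac{d+(c+P)/L+b+2+h}{2d}
      -\frac{h(L-\mu)}{2dL}\,\gamma(\A),
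  \]
  and this ratio is attained by a normal sequence.
\end{prop}

\begin{prop}\label{pro:upper}
  The best ratio of a pushdown transducer, deterministic or not, is lower
  semicomputable or infinite. The set of pushdown transducers of best ratio
  less than~$1$ is $\Sigma^0_2$.
\end{prop}

Two comments may help to read the proofs. First, the transducer cannot
reject an input that violates the checker. It does not know where a mirror
image begins, so it tries to pop after every $L$ pushes and it must survive
its failures. The colors are what makes the constraint binding: normality
will force failures to have density zero during long descents of the stack.
Second, the signs make the gains collected during short, accidental descents
cancel out.

\section{Proof}

We prove the three propositions in turn, and then derive the theorems.

\subsection{A checker of prescribed value}

Let $\gamma=\inf_i\gamma_i$. The checker will describe a flow of tokens
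along a line of cells. Stationarity forces the same flow everywhere, and
some rare cells act as bottlenecks with capacities approaching~$\gamma$.

For a binary word~$t$, let $\val(t)\in\{0,\ldots,2^{|t|}-1\}$ be the integer
it represents, with value~$0$ for the empty word. Call $t\in\{0,1\}^+$ a
\emph{gate} if the given algorithm outputs, within $|t|$ steps, some
$\gamma_i\leq\val(t)2^{-|t|}$. Then
\begin{equation}\label{eq:gate}
  \val(t)2^{-|t|}\geq\gamma\ \text{ for each gate $t$},\qquad
  \inf_{t\text{ gate}}\,(\val(t)+1)2^{-|t|}=\gamma\ \text{ if }\gamma<1 .
\end{equation}

Gates can be recognized in linear space. Take a deterministic one-tape
machine that recognizes them within the cells of its input and keeps a copy
of the input on a separate track. Encode its configurations on inputs of
length~$n$ by non-binary words of length~$n$ over an alphabet
$\Gamma\supset\{0,1\}$. Define a partial map~$f$ on~$\Gamma^+$ as follows.
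It sends a binary word to the corresponding initial configuration, a
non-halting configuration to its successor, and a rejecting configuration to
the stored input. It is undefined elsewhere. The map~$f$ preserves length,
its graph is a regular language over $\Gamma\times\Gamma$, and each
$t\in\{0,1\}^+$ satisfies
\begin{equation}\label{eq:cycle}
  f(t)\neq t,\qquad
  t\text{ lies on a cycle of }f\iff t\text{ is not a gate}.
\end{equation}

Add unused symbols to~$\Gamma$ so that
$C=(\Gamma\uplus\{\sep\})\times\{0,1\}\times\{0,1\}$ has a power of two as
its size. The three tracks are called \emph{program}, \emph{buffer} and
\emph{noise}. The checker requires that the two labels have their
separators~$\sep$ at the same positions. The \emph{signal} of a separator is
the sum modulo~$2$ of its two noise bits. A \emph{cell} is the interval, of
length $n\geq0$, between two consecutive separators. For a given cell, let
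\begin{itemize}
\item $e$ and $e'$ be the signals on its left and on its right;
\item $t$ and $t'$ be its program words in the first and second labels;
\item $m$ and $m'$ be the values of its buffer words in these labels;
\item $r$ be the value of its noise word in the first label.
\end{itemize}
Each cell must obey three rules.
\begin{enumerate}
\item[(R1)] $t'=t$ or $t'=f(t)$.
\item[(R2)] $m'+e'=m+e$.
\item[(R3)] If $t'=t\in\{0,1\}^+$ and $e'=1$, then $r<\val(t)$ or
  $m=2^n-1$.
\end{enumerate}

A finite automaton can test these rules while reading the cell. The
checker~$\A$ runs such an automaton and remembers the last signal. On a
separator it has a transition only if the cell just read obeys the rules,
and it then moves to a state $q_{e'}$ that depends only on the new signal.
The gain of a transition is the signal remembered in its target state.

The initial state is~$q_0$. It has a loop, given by an empty cell with
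$e=e'=0$. The state~$q_1$ is accessible through a cell of length~$1$ with a
non-binary program $t=t'$ and with $m=1$, $m'=0$. We discard inaccessible
states.

\begin{lem}\label{lem:flowupper}
  Every joining of~$\A$ has expected gain at most~$\gamma$.
\end{lem}
\begin{proof}
  Condition the joining on having a separator at position~$0$. The cells,
  numbered from that separator, form a stationary sequence. In each label
  taken alone they are independent and identically distributed, with the
  same law for both labels. We put the index~$i$ on the data of the $i$-th
  cell, so that $e'_i=e_{i+1}$.

  Let $t$ be a gate and let $S$ be the set of its iterates $f^j(t)$ with
  $j\geq1$. By~\eqref{eq:cycle}, $t\notin S$. Rule~(R1) gives
  \[
    \Pr(t'_i\in S)\geq\Pr(t_i\in S)+\Pr(t_i=t,\ t'_i\neq t).
  \]
  Since $t_i$ and $t'_i$ have the same law, the last term is zero. So
  $t_i=t$ implies $t'_i=t$ almost surely. These two events have the same
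  probability, and hence they coincide almost surely.

  Let $\tau_i$ be the word~$t_i$ if it is a gate, and the integer~$n_i$
  otherwise. We have shown that $\tau=(\tau_i)$ is, almost surely, a
  function of either program track. In each label, the buffer track is
  independent of the program track. Given~$\tau$, both $m_i$ and $m'_i$ are
  therefore uniform in $\{0,\ldots,2^{n_i}-1\}$. Rule~(R2) yields
  \[
    \E(e_{i+1}\mid\tau)=\E(e_i\mid\tau).
  \]
  By stationarity, this is a shift-invariant function of the i.i.d.\
  sequence~$\tau$. It is thus almost surely a constant~$J$. The expected
  gain per position is $\E((n_0+1)e_0)/\E(n_0+1)$, which equals~$J$ because
  $\tau$ determines~$n_0$.

  For a gate~$t$, the event $\tau_0=t$ has positive probability, and given
  this event $r_0$ and $m_0$ are uniform. Rule~(R3) gives
  $J=\Pr(e_1=1\mid\tau_0=t)\leq(\val(t)+1)2^{-|t|}$. We conclude
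  by~\eqref{eq:gate} if $\gamma<1$. The case $\gamma=1$ is trivial.
\end{proof}

\begin{lem}\label{lem:flowlower}
  Some joining of~$\A$ has expected gain~$\gamma$.
\end{lem}
\begin{proof}
  Draw the first label uniformly. We build the second label by a random
  procedure that commutes with the shift.

  In each cell, set $t'=f(t)$ if $t$ lies on a cycle of~$f$, and $t'=t$
  otherwise. This permutes each set~$\Gamma^n$, so the second program track
  is uniform. From now on we condition on the program tracks.

  For each cell, draw an independent uniform $\xi\in[0,1)$. Let $a=1$ if
  $(r+\xi)2^{-n}<\gamma$, and $a=0$ otherwise. The bits~$a$ are independent
  Bernoulli variables of parameter~$\gamma$, and they are independent of the
  first buffer track. Define signals and new buffers by the recursion
  \[
    e'=\begin{cases}
      0&\text{if }m+e=0,\\
      1&\text{if }m+e=2^n,\\
      a&\text{otherwise,}
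    \end{cases}
    \qquad m'=m+e-e'.
  \]
  In a cell with $0<m<2^n-1$ we get $e'=a$, whatever $e$ is. Almost surely
  such cells occur arbitrarily far to the left, so the recursion has a
  unique bi-infinite solution.

  Rules (R1) and~(R2) hold by construction. If $t'=t\in\{0,1\}^+$, then $t$
  is a gate by~\eqref{eq:cycle}. If moreover $e'=1$, then either $m=2^n-1$,
  or $a=1$ and $r<\gamma2^n\leq\val(t)$. Hence (R3) holds.

  We now determine the law of the new buffers, by the argument of Burke's
  theorem. Suppose that $m$, $e$ and~$a$ are independent, with $m$ uniform
  and $e$ Bernoulli of parameter~$\gamma$. Given the sum $m+e$, the bit~$e$
  is $0$, $1$ or Bernoulli of parameter~$\gamma$ in the three cases above.
  This is also the conditional law of~$e'$. Thus $(m',e')$ has the law of
  $(m,e)$, and in particular $m'$ and~$e'$ are independent.

  Start the recursion at cell~$-j$ with an independent Bernoulli signal of
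  parameter~$\gamma$. By induction on~$i$, the variables
  $m'_{-j},\ldots,m'_{i-1},e_i$ are independent, the buffers being uniform
  and the signal Bernoulli of parameter~$\gamma$. On any fixed set of
  finitely many cells, they agree with the bi-infinite solution with
  probability tending to~$1$ as $j\to\infty$. In that solution the $m'_i$
  are therefore independent and uniform, and each signal has mean~$\gamma$.

  It remains to fill in the other bits. Copy the buffer bits of the
  separators, and draw fresh noise bits inside the cells. At a separator,
  let the second noise bit be the first one plus the signal, modulo~$2$. The
  first noise bits of the separators have not been used before, so the
  resulting bits are uniform and independent of the rest of the second
  label. This label is thus uniform. The two labels determine a stationary
  random path of~$\A$, whose expected gain is~$\gamma$.
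\end{proof}

The construction of~$\A$ is effective, so these two lemmas prove
Proposition~\ref{pro:checker}.

\subsection{The best ratio of the transducer}

In this subsection, input lengths are counted in letters. We write $\gamma$
for $\gamma(\A)$, and we put
\[
  \theta=\frac{L-\mu}{L+\mu},\qquad
  \kappa=\frac{\theta}{1+\theta}=\frac{L-\mu}{2L}.
\]

\begin{lem}\label{lem:output}
  The transducer~$\T$ is one-to-one. After $U$ pushes and $D$ pops of total
  score~$G$, the number of bits it has written is
  \begin{equation}\label{eq:output}
    \bigl(d+(c+P)/L\bigr)U+(b+2+h)D-hG+O(1).
  \end{equation}
\end{lem}
\begin{proof}
  The formula holds because there are $U/L+O(1)$ rounds. To recover the
  input from the output, simulate~$\T$ letter by letter. A pushed letter is
  written in full. For a pop, the first $b+2$ bits written, together with
  the current configuration, determine its success, its score and the
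  number of padding zeros. If the colors agree, they also determine the
  letter read. If the colors differ, the round ends and the missing color is
  written right after the padding.
\end{proof}

The main task is to show that the largest asymptotic score per letter on a
normal input is~$\kappa\gamma$. We begin with random inputs.

A \emph{move} is a push, a successful pop or a failed pop. The \emph{phase}
of~$\T$ is the number of pushes already made in the round if $\T$ is
pushing, and the state of~$\A$ if it is popping. Moves and scores depend
only on the phase, the stack and the input. In a popping phase with an empty
stack, a new round starts.

\begin{lem}\label{lem:random}
  Start $\T$ in any phase with an empty stack, and feed it independent
  uniform letters.
  \begin{enumerate}
  \item[(a)] Given the moves made so far, the letters on the stack are
    independent and uniform.
  \item[(b)] Let $\delta>0$. With probability $1-e^{-\Omega(n)}$, for all
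    $j\leq n$, the total score after $j$ moves is within $\delta n$ of~$0$
    and the stack height is within $\delta n$ of~$\theta j$.
  \end{enumerate}
\end{lem}
\begin{proof}
  A pushed letter has no influence on the moves until it is popped. We may
  therefore reveal a letter only when it takes part in a pop. This
  proves~(a), and it shows that successive pops are performed on independent
  uniform pairs. Signs do not affect the moves, so the scores are martingale
  differences bounded by~$1$. Azuma's inequality and a union bound over~$j$
  give the claim on the score.

  The height $H_i$ after the $i$-th round can be generated by
  $H_i=\max(0,H_{i-1}+L-X_i)$, where the $X_i$ are independent copies
  of~$X$. We ignore the fact that the first round may be shorter, which
  changes the estimates by $O(1)$. Then $H_i=S_i-\min_{0\leq j\leq i}S_j$,
  where $S_i=\sum_{j=1}^{i}(L-X_j)$. Let $\delta'>0$. By Chernoff's bound,
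  with probability $1-e^{-\Omega(n)}$ we have
  $|S_i-i(L-\mu)|\leq\delta'n$ for all $i\leq n$. Since $L>\mu$, this gives
  $H_i=i(L-\mu)+O(\delta'n)$. The $i$-th round ends at time
  $2iL-H_i=i(L+\mu)+O(\delta'n)$. Each of these rounds thus lasts
  $O(\delta'n)$ moves, and the height at any time $j\leq n$ is
  $\theta j+O(\delta'n)$. It suffices to take $\delta'$ small enough.
\end{proof}

\begin{lem}\label{lem:attained}
  There is a normal input on which, after $N$ letters, the number of pops is
  $N/2+o(N)$ and the total score is $\kappa\gamma N+o(N)$.
\end{lem}
\begin{proof}
  The uniform measure is ergodic, so almost every ergodic component of a
  joining is a joining. Fix an ergodic joining of expected gain~$\gamma$.

  Run $\T$ on independent uniform letters until the pushes of the $j$-th
  round are over. Let $u$ be the word read, $\sigma$ the stack content
  listed from the top, and $H=|\sigma|$. Then $H\geq L$ and $|u|=2Lj-H$.
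  Draw a path~$\pi$ of length~$H$ from the joining, conditioned on its first
  label being the data of~$\sigma$. Let $v$ be the word with the colors and
  signs of~$\sigma$ whose data are the second label of~$\pi$.

  Given~$H$, the word~$\sigma$ is uniform by Lemma~\ref{lem:random}(a).
  Hence, given~$H$, the path~$\pi$ is distributed as $H$ consecutive
  transitions of the joining, and $v$ is uniform. The following estimates
  hold in probability as $j\to\infty$. By Lemma~\ref{lem:random}(b), the
  score on~$u$ is $o(j)$ and $H=\theta|u|+o(j)$, that is,
  $H=2L\kappa j+o(j)$. By the ergodic theorem, the total gain of~$\pi$ is
  $\gamma H+o(j)$. By the law of large numbers,
  $\Delta_\ell(uv)=o(j)$ for each~$\ell$. A diagonal choice gives one
  outcome for each~$j$ such that all these estimates hold.

  Replace the first $L$ transitions of~$\pi$ by a path of length~$L$ that
  starts at~$q_0$ and ends in the same state. Such a path exists because
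  $L\geq\#Q$ and $q_0$ has a loop. Change accordingly the data of the last
  $L$ letters of~$u$, which are all pushed, and of the first $L$ letters
  of~$v$. The estimates are unaffected. Let $z_j$ be the resulting
  word~$uv$. Every letter of~$v$ now causes a successful pop whose score is
  its gain, and the last one empties the stack.

  The word $z_j$ has length $2Lj$, causes $Lj$ pops, has score
  $\kappa\gamma|z_j|+o(j)$, and leaves $\T$ ready to start a round with an
  empty stack. The family $(z_j)$ is asymptotically normal and
  $|z_j|=o(|z_1\cdots z_{j-1}|)$. The sequence $z_1z_2z_3\cdots$ is therefore
  as required.
\end{proof}

To prove that no normal input does better, we need two tools. The first one
compares finite words with joinings. Let $\pi$ be any word of transitions
of~$\A$, and let $\gain(\pi)$ be its total gain. A \emph{break} of~$\pi$ is a
position where a transition does not end in the state where the next one
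starts.

\begin{lem}\label{lem:compact}
  For each $\eta>0$ there is an~$\ell$ such that every word of
  transitions~$\pi$, with labels $u,v$ and with $k$ breaks, satisfies
  \[
    \gain(\pi)\leq(\gamma+\eta)|\pi|
      +\ell\bigl(\Delta_\ell(u)+\Delta_\ell(v)+k+1\bigr).
  \]
\end{lem}
\begin{proof}
  Suppose there is a counterexample $\pi_\ell$ for each~$\ell$. Since
  $\gain(\pi_\ell)\leq|\pi_\ell|$, its discrepancies and its number of
  breaks are at most $|\pi_\ell|/\ell$, and $|\pi_\ell|\geq\ell$. Repeat
  $\pi_\ell$ periodically and shift it by a uniformly random amount. Any
  weak limit point of the resulting measures is shift-invariant, is carried
  by paths, and has two uniform labels. It is a joining of expected gain at
  least $\gamma+\eta$, which is impossible.
\end{proof}

The second tool is a variant of the statistic of~\cite{GK}. A
\emph{folding} of a word is a set of disjoint pairs of positions such that
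paired letters have the same color and no two pairs $\{i,j\}$ and
$\{i',j'\}$ satisfy $i<i'<j<j'$. Let $F(w)$ be the least number of unpaired
positions in a folding of~$w$. Then $F(uv)\leq F(u)+F(v)$, and changing one
letter changes $F$ by at most~$2$. By subadditivity, the mean of~$F$ over
words of length~$n$ is $sn+o(n)$ for some constant $s\leq1$.

We claim that
\begin{equation}\label{eq:s}
  s\geq1/2 .
\end{equation}
Indeed, a non-crossing set of disjoint pairs is determined by marking each
position as opening, closing or unpaired, so there are at most $3^n$ of
them. One that has at least $n/4$ pairs is a folding of a uniform word with
probability at most $2^{-cn/4}\leq4^{-n}$. Hence $F(w)\leq n/2$ has
probability at most $(3/4)^n$.

For a phase~$\varphi$ and a word~$w$, run $\T$ on~$w$ from phase~$\varphi$
and an empty stack. Let $G(\varphi,w)$ be the total score, and let
$R(\varphi,w)$ be the final stack content, listed from the top. Write $\bar
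t$ for the word of data of a word~$t$. Given $\ell$ and $\delta>0$, we call a
word $w$ of length~$n$ \emph{good} if the following holds for every
phase~$\varphi$ and every suffix~$w'$ of~$w$.
\begin{enumerate}
\item[(G1)] $G(\varphi,w')\leq\delta n$ and
  $|R(\varphi,w')|\leq\theta|w'|+\delta n$.
\item[(G2)] Each factor $t$ of $w$ or of $R(\varphi,w')$ satisfies
  $\bigl|F(t)-s|t|\bigr|\leq\delta n$ and $\Delta_\ell(\bar t)\leq\delta n$.
\end{enumerate}

\begin{lem}\label{lem:good}
  For fixed $\ell$ and $\delta$, the proportion of good words of length~$n$
  tends to~$1$.
\end{lem}
\begin{proof}
  There are polynomially many conditions, so it suffices that each one fail
  with probability $e^{-\Omega(n)}$. For~(G1), this is
  Lemma~\ref{lem:random}(b). For~(G2), a factor at a given location is a
  uniform word of length at most~$n$; in the case of $R(\varphi,w')$ we
  condition on its length and use Lemma~\ref{lem:random}(a). The value
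  $F(t)$, and the number of occurrences in~$\bar t$ of any word of length at
  most~$\ell$, change by $O(\ell)$ when one letter changes. Their means are
  within $o(n)$ of the prescribed values, uniformly for $|t|\leq n$. By the
  bounded differences inequality~\cite{McD}, they deviate from their means
  by more than $\delta n/2$ with probability $e^{-\Omega(n)}$.
\end{proof}

\begin{lem}\label{lem:score}
  On every normal input, the total score after $N$ letters is at most
  $\kappa\gamma N+o(N)$.
\end{lem}
\begin{proof}
  Fix $\eta>0$, take $\ell$ from Lemma~\ref{lem:compact}, and then fix
  $\delta>0$. Choose $n\geq1/\delta$ such that the proportion of words of
  length~$n$ that are not good is less than~$\delta$. It is enough to
  consider large multiples~$N$ of~$n$. Cut the first $N$ letters into
  $M=N/n\leq\delta N$ \emph{windows} of length~$n$. By normality, the
  windows that are not good have total length at most~$\delta N$.

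  \emph{Falls and rises.}
  The \emph{fall} of a window is its shortest prefix, possibly empty, after
  which the stack height is minimal over the window. The rest of the window
  is its \emph{rise}. Every letter pushed during a fall is popped during the
  same fall. The other pops of the fall are called \emph{old}.

  A rise~$w'$ never pops a letter that was present at its start. If it is at
  its initial height in a popping phase with a letter still to read, the
  stack must therefore be empty. Its moves are thus those of the run on~$w'$
  from the same phase~$\varphi$ and an empty stack. It has score
  $G(\varphi,w')$, and it leaves $R(\varphi,w')$ on top of the stack. We
  call this last word the \emph{residue} of the window.

  The letters removed by the old pops of a fall form a concatenation of
  non-empty factors of earlier residues, one for each residue involved. We
  call these factors \emph{pieces}. Each piece of a fall, except perhaps the
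  last, uses up its residue. So there are at most $2M$ pieces in all. Those
  coming from windows that are not good have total length at
  most~$\delta N$.

  Let $H$ be the total number of old pops, and let $Y$ and $Z$ be the total
  numbers of pushes and of failed pops in the falls. The falls have total
  length $H+2Y$. A failure in a fall, unless it is the last move of that
  fall, is followed by $L$ pushes within the fall. Hence
  \begin{equation}\label{eq:Z}
    Z\leq Y/L+M\leq Y/4+\delta N .
  \end{equation}
  The rises have total length at most $N-H$, and $H$ is at most the total
  length of the residues. By~(G1), $H\leq\theta(N-H)+2\delta N$, whence
  \begin{equation}\label{eq:H}
    H\leq\kappa N+2\delta N .
  \end{equation}

  \emph{Falls contain few failures.}
  Consider a fall~$v$ with $k$ failures, and let $\sigma$ be the word
  removed by its old pops. Transfer an optimal folding of~$\sigma$ to the
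  positions of these pops in~$v$. In addition, pair each push of~$v$ with
  the pop that removes the pushed letter. The latter pairs do not cross each
  other and enclose no old pop, so there is no crossing at all. Discarding
  the at most $k$ pairs that contain a failed pop leaves a folding of~$v$.
  Therefore
  \[
    F(v)\leq F(\sigma)+2k .
  \]
  Sum this inequality over all falls. Apply (G2) to the falls on the left,
  and subadditivity and~(G2) to the pieces on the right. Taking into account
  the windows that are not good, we get
  \[
    s(H+2Y)-2\delta N\leq sH+3\delta N+2Z .
  \]
  The terms $sH$ cancel. By \eqref{eq:s} and~\eqref{eq:Z}, what remains
  gives $Y\leq Y/2+7\delta N$. Thus
  \begin{equation}\label{eq:Y}
    Y\leq14\,\delta N\qquad\text{and}\qquad Z\leq5\,\delta N .
  \end{equation}

  \emph{The score.}
  Let $\pi$ be the word of the transitions of~$\A$ taken at the successful
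  old pops, in chronological order. Its first label is obtained by
  concatenating the data of the pieces and deleting at most $Z$ symbols. Its
  second label is obtained by concatenating the data of the falls and
  deleting at most $2Y+Z$ symbols. By (G2) and~\eqref{eq:Y}, both labels
  have discrepancy $\Delta_\ell=O(\ell\delta N)$, with an absolute constant.
  Two successful pops at consecutive times belong to the same round, so
  $\pi$ has at most $M+2Y+Z=O(\delta N)$ breaks. Lemma~\ref{lem:compact}
  gives
  \[
    \gain(\pi)\leq(\gamma+\eta)H+O(\ell^2\delta N).
  \]
  The old pops have total score at most $\gain(\pi)$. The other pops of the
  falls contribute at most~$Y$, and the rises contribute at most $2\delta N$
  by~(G1). With~\eqref{eq:H}, the total score is at most
  $\kappa\gamma N+\eta N+O(\ell^2\delta N)$. We conclude by letting
  $\delta$, and then~$\eta$, tend to~$0$.
\end{proof}

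\begin{proof}[Proof of Proposition~\ref{pro:transducer}]
  The transducer is one-to-one by Lemma~\ref{lem:output}. After $N$ letters,
  that is, $dN$ input bits, we have $U+D=N$ and $D\leq U$. Since
  $h\leq c-1$, the coefficient of~$D$ in~\eqref{eq:output} is at most that
  of~$U$. By Lemma~\ref{lem:score}, the output on a normal input therefore
  has length at least
  \[
    \bigl(d+(c+P)/L+b+2+h\bigr)N/2-h\kappa\gamma N-o(N).
  \]
  The input of Lemma~\ref{lem:attained} meets this bound up to $o(N)$.
  Dividing by~$dN$ gives the result.
\end{proof}

\subsection{Approximating the best ratio from below}

Now let $\T$ be an arbitrary pushdown transducer with input alphabet~$A$. We
regard its runs as words over its set of transitions. For such a word~$y$,
let $\|y\|$ be the length of its output. Occurrences, discrepancy and
normality always refer to its input.

Consider a state~$q$ and a stack symbol~$a$ that are the state and the top
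symbol of some reachable configuration. Their \emph{loop language} is the
set of non-empty finite runs that start in state~$q$ with the stack reduced
to~$a$, and end in state~$q$ with $a$ on top. Loop languages are closed
under concatenation. They are context-free, and a grammar for each of them
can be computed, since reachability in pushdown automata is decidable.

In an infinite run, there are infinitely many times after which the stack
never gets lower, and infinitely many of these share their state and top
symbol. Hence some suffix of the run belongs to $\Lo^\omega$ for a loop
language~$\Lo$. Conversely, each element of $\Lo^\omega$ is a suffix of an
infinite run. A finite prefix affects neither normality nor the ratio, so
\begin{equation}\label{eq:min}
  \rho^*(\T)=\frac{\log\#B}{\log\#A}\,\min_{\Lo}\lambda(\Lo).
\end{equation}
Here $\lambda(\Lo)$ is the infimum, over the normal $x\in\Lo^\omega$, of
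$\liminf\|p\|/|p|$ along the prefixes~$p$ of~$x$.

Fix a loop language~$\Lo$. For positive integers $K,m,\ell$ and a
rational~$r$, let $\Phi(K,m,\ell,r)$ be the following statement: there are a
word $y\in\Lo$, a prefix $z$ of~$y$ and a prefix $p$ of~$z$ such that
\[
  |p|\geq\ell,\qquad \|p\|\leq r|p|,\qquad |z|\leq Km|p|,\qquad
  \Delta_\ell(z)\leq\frac{|z|}{\ell},\qquad |y|-|z|\leq\frac{|z|}{m}.
\]
It says that a well-compressed prefix can be completed into an almost normal
loop of comparable length.

The statement $\Phi$ is decidable, uniformly in all its parameters and
in~$\Lo$. Indeed, the vectors
$\bigl(|p|,\|p\|,|z|,|y|,(|z|_t)_{1\leq|t|\leq\ell}\bigr)$ are the vectors of
letter counts of the image of~$\Lo$ under a finite transducer that guesses
where $p$ and $z$ end. This image is context-free. By Parikh's
theorem~\cite{Parikh}, the vectors form a semilinear set, which can be
computed. Thus $\Phi$ is a sentence of Presburger arithmetic.

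The next lemma shows that an almost normal word cannot be cut into a few
factors that are far from normal.

\begin{lem}\label{lem:cut}
  For all $\ell$ and $\delta>0$, there is a constant~$E$ with the following
  property. In every asymptotically normal family over~$A$, all but finitely
  many words~$z$ satisfy
  \[
    \sum_{i=1}^k\Delta_\ell(w_i)\leq\delta|z|+Ek
    \qquad\text{for every factorization }z=w_1\cdots w_k .
  \]
\end{lem}
\begin{proof}
  By the law of large numbers, there is an~$n$ such that the mean of
  $\Delta_\ell(t)+\ell$ over $t\in A^n$ is less than~$\delta n$. For each of
  the $n$ possible offsets, cut $w_i$ into blocks of length~$n$ and two
  shorter ends. Then $\Delta_\ell(w_i)$ is at most $2n+\ell$ plus the sum of
  $\Delta_\ell(t)+\ell$ over the blocks~$t$. Averaging over the offsets and
  summing over~$i$ gives
  \[
    \sum_{i=1}^k\Delta_\ell(w_i)\leq
    \frac1n\sum_{t\in A^n}|z|_t\,(\Delta_\ell(t)+\ell)+(2n+\ell)k .
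  \]
  Along an asymptotically normal family, the first term is eventually at
  most~$\delta|z|$.
\end{proof}

\begin{lem}\label{lem:sufficient}
  Let $K$ and $r$ be given. If $\Phi(K,m,\ell,r)$ holds for all $m$
  and~$\ell$, then $\lambda(\Lo)\leq r$.
\end{lem}
\begin{proof}
  Fix $m$. As $\ell\to\infty$, the witnesses~$z$ form an asymptotically
  normal family. Apply Lemma~\ref{lem:cut} with order~$m$, with
  $\delta=1/(2Km^3)$ and with two factors. We obtain witnesses $(p,z,y)$,
  with $|p|\geq m^3$ as large as we like, such that each prefix $t$ of~$z$
  satisfies $\Delta_m(t)\leq|p|/m^2$. Since $|y|-|z|\leq|z|/m$, it follows
  that
  \begin{equation}\label{eq:prefix}
    \Delta_m(t)\leq 2|p|/m^2+|t|/m\qquad\text{for each prefix $t$ of $y$.}
  \end{equation}

  We choose such witnesses $(p_m,z_m,y_m)$ and exponents $k_m\geq1$ so that,
  for $m\geq2$, the length $N_m$ of $y_1^{k_1}\cdots y_{m-1}^{k_{m-1}}$
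  satisfies
  \[
    |p_m|/m\leq N_m\leq2|p_m|/m .
  \]
  To do so, put $N_1=0$, take $p_m$ with $|p_m|/m\geq N_{m-1}+|y_{m-1}|$,
  and then take the least $k_{m-1}$ that gives the left inequality.

  Let $x=y_1^{k_1}y_2^{k_2}\cdots\in\Lo^\omega$ and fix~$\ell$. A long prefix
  of~$x$ consists of complete factors~$y_i$, of total length at least~$N_m$,
  followed by a prefix~$t$ of~$y_m$, where $m$ is large.
  By~\eqref{eq:prefix}, $\Delta_\ell(y_i)+\ell=o(|y_i|)$ as $i\to\infty$,
  and $\Delta_\ell(t)\leq(2N_m+|t|)/m$. Hence $x$ is normal. Its prefix of
  length $N_m+|p_m|$ has output length at most
  $r|p_m|+O(N_m)=(r+O(1/m))|p_m|$. This proves the lemma.
\end{proof}

\begin{lem}\label{lem:necessary}
  There is a constant~$K$, depending only on~$\Lo$, such that
  $\lambda(\Lo)<r$ implies $\Phi(K,m,\ell,r)$ for all $m$ and~$\ell$.
\end{lem}
\begin{proof}
  We may assume that $\Lo$ is not empty. Take a grammar for~$\Lo$ in
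  Greibach normal form, without useless variables and with at most two
  variables in each right-hand side. Let $K_0$ be such that each variable
  generates a word of length at most~$K_0$. Call a variable \emph{rich} if
  it generates an asymptotically normal family of words, and \emph{poor}
  otherwise.

  There is an~$\ell_0$ such that no poor variable generates a word~$w$ with
  $|w|\geq\ell_0$ and $\Delta_{\ell_0}(w)\leq|w|/\ell_0$. Each word generated
  by a poor variable thus satisfies
  \begin{equation}\label{eq:poor}
    |w|\leq\ell_0\bigl(\Delta_{\ell_0}(w)+1\bigr).
  \end{equation}
  On the other hand, for each~$\ell$ and all large enough~$n$, a rich
  variable generates a word~$w$ with
  \begin{equation}\label{eq:rich}
    n\leq|w|\leq2n\qquad\text{and}\qquad\Delta_\ell(w)\leq|w|/(2\ell).
  \end{equation}
  Indeed, the vectors $(|w|,(|w|_t)_{1\leq|t|\leq\ell})$ of the words it
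  generates form a finite union of linear sets. One of these sets, with base
  vector~$\mathbf a$, contains the vectors of infinitely many words of an
  asymptotically normal family. It therefore contains a vector
  $\mathbf a+\mathbf v$ where $\mathbf v=(v_0,(v_t))$ satisfies $v_0>0$ and
  $|v_t-v_0(\#A)^{-|t|}|\leq v_0/(3\ell)$ for all~$t$. It also contains
  $\mathbf a+i\mathbf v$ for all $i\geq0$, which gives~\eqref{eq:rich}.

  Suppose that $\lambda(\Lo)<r$, and fix $m$ and~$\ell$. Some normal
  $x\in\Lo^\omega$ has arbitrarily long prefixes~$p$ with
  $\|p\|\leq r|p|$. Extend such a~$p$ to a prefix of~$x$ that belongs
  to~$\Lo$. A leftmost derivation of this word passes through
  $pX_1\cdots X_k$, where the $X_i$ are variables and $k\leq2|p|$. The word
  is $pw_1\cdots w_k$, where $X_i$ generates~$w_i$. Let $j$ be the first
  index such that $X_j$ is rich, with $j=k+1$ if there is none, and put
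  $u=pw_1\cdots w_{j-1}$.

  The word~$u$ is a prefix of~$x$. Apply Lemma~\ref{lem:cut} to it with
  order~$\ell_0$ and $\delta=1/(2\ell_0)$. If $p$ is long enough,
  \eqref{eq:poor} gives
  \[
    |u|-|p|\leq|u|/2+\ell_0(E+1)j .
  \]
  Since $j\leq3|p|$, we get $|u|\leq K_1|p|$ for an integer~$K_1$ that
  depends only on the grammar. Put $K=K_1+4K_0$.

  If $j=k+1$, take $y=z=u$. Otherwise, let $X_j$ generate a word~$w$
  satisfying~\eqref{eq:rich} with $n=2K_0m|p|$, and put $z=uw$. Complete $z$
  into a word $y\in\Lo$ by shortest words generated by
  $X_{j+1},\ldots,X_k$. Then $|z|\leq Km|p|$ and
  $|y|-|z|\leq2K_0|p|\leq|z|/m$. In both cases, $\Delta_\ell(u)=o(|u|)$
  ensures that $\Delta_\ell(z)\leq|z|/\ell$ when $p$ is long enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:upper}]
  Fix a loop language~$\Lo$ and the constant~$K$ of
  Lemma~\ref{lem:necessary}. The set of rationals~$r$ for which
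  $\Phi(K,m,\ell,r)$ fails for some $m$ and~$\ell$ is computably enumerable.
  It contains every $r<\lambda(\Lo)$ by Lemma~\ref{lem:sufficient}, and no
  $r>\lambda(\Lo)$ by Lemma~\ref{lem:necessary}. Thus $\lambda(\Lo)$ is
  lower semicomputable or infinite, and so is $\rho^*(\T)$
  by~\eqref{eq:min}.

  By the same two lemmas, $\rho^*(\T)<1$ if and only if there exist a loop
  language, an integer~$K$ and a rational~$r$ with $r\log\#B<\log\#A$ such
  that $\Phi(K,m,\ell,r)$ holds for all $m$ and~$\ell$. The inequality
  on~$r$ is decided by comparing powers of integers. This is a $\Sigma^0_2$
  condition.
\end{proof}

\subsection{Proofs of the theorems}

We first adjust the parameters of the transducer.

\begin{lem}\label{lem:tune}
  Let $\alpha$ and $\beta$ be rationals with $0<\beta<1/2$ and
  $\alpha-\beta>1/2$. From an algorithm enumerating rationals
  $\gamma_0,\gamma_1,\ldots$ in $[0,1]$, one can compute a complete
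  deterministic one-to-one pushdown transducer over $\{0,1\}$ whose best
  ratio is $\alpha-\beta\inf_i\gamma_i$.
\end{lem}
\begin{proof}
  Take the checker of Proposition~\ref{pro:checker}, which fixes~$b$. Given
  $c$ and~$L$, compute $\mu$ and put
  \[
    h=\frac{2d\beta L}{L-\mu},\qquad P=L(2d\alpha-d-b-2-h)-c .
  \]
  Recall that $1\leq\mu\leq2$. When $c$ and $L$ tend to infinity, $h/c$
  tends to $2\beta<1$ and $P/(2dL)$ tends to $\alpha-\beta-1/2>0$. We can
  therefore find admissible $c$ and~$L$ with $h\leq c-1$ and $P\geq0$.
  Proposition~\ref{pro:transducer} then gives the required ratio.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
  The condition is necessary by Proposition~\ref{pro:upper}. Conversely, let
  $\rho>1/2$ be lower semicomputable. Choose rationals $\alpha$ and $\beta$
  with $0<\beta<1/2$ and $1/2<\alpha-\beta\leq\rho\leq\alpha$. Then
  $(\alpha-\rho)/\beta$ is the infimum of a computable sequence of rationals
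  in $[0,1]$, and Lemma~\ref{lem:tune} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
  The problem is in $\Sigma^0_2$ by Proposition~\ref{pro:upper}. Deciding
  whether a program enumerates a finite set is
  $\Sigma^0_2$-complete~\cite{Soare}. Given a program, let
  $\gamma_i=2^{-k}$, where $k$ is the number of distinct elements it
  enumerates within $i$ steps. Apply Lemma~\ref{lem:tune} with $\alpha=1$
  and $\beta=1/4$. The resulting transducer compresses some normal sequence
  exactly when $\inf_i\gamma_i>0$, that is, when the set is finite.

  For the second statement, take $\alpha=1$ and a positive rational~$\beta$
  with $1/2-\eta<\beta<1/2$. Given a program, let $\gamma_i$ be $0$ if it
  halts within $i$ steps and $1$ otherwise. The best ratio is~$1$ if the
  program halts, and $1-\beta<1/2+\eta$ if it does not.
\end{proof}

\end{document}
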